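\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\begin{center}
{\LARGE\bf How many tiers does Mapper need?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
Two-Tier Mapper clusters a space once globally and once over each interval of a partition of the range of a filter function. Subdividing the intervals again gives Mappers with three or more tiers. We determine how many tiers are useful. Three tiers, but not two, determine every Reeb graph whose critical points have distinct heights. When heights are tied, the hierarchy is strict at every step. If each level contains at most $\mu$ critical points, then $2\mu+1$ tiers detect every difference that any number of tiers can detect, and this is optimal whenever $\mu$ is a power of two. For graphs with $n$ critical points, the optimal number of tiers has order $\sqrt n$. A single tie can make two trees indistinguishable by all tiered covers, and deciding whether some tiered cover distinguishes two given trees is NP-complete.

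\section{Introduction}

Mapper \cite{SMC} summarizes a function $f:X\to\R$ by clustering the preimages of finitely many intervals and linking the clusters that meet. Usually consecutive intervals overlap partially. The overlaps record how clusters are glued together, and this is why fine covers recover the Reeb graph of $f$ \cite{CO}, \cite{MW}, \cite{BBMW}.

The Two-Tier Mapper (TTMap) of Jeitziner, Carri\`ere, Rougemont, Oudot, Hess and Brisken \cite{TTMap} has no partial overlaps. Its cover consists of $\R$ and of pairwise disjoint intervals, so its links only say which local cluster lies in which global one. The theory in \cite{TTMap} fixes the cover and derives this output from a decorated persistence diagram. It does not address what the outputs reveal about the Reeb graph, or what further tiers would add. The answer is not obvious. However many tiers are used, the output is equivalent to a labelled forest, and clusters over adjacent intervals are never linked.

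Nested covers also appear in multiscale Mapper \cite{DMW} and in topological hierarchical decompositions \cite{THD}, where the emphasis is on stability and functoriality. Inverse problems have been studied for barcodes of merge trees \cite{Curry}, \cite{CDGHKM}, and for the Reeb graphs of a shape in all directions \cite{CMT}. We know of no earlier theorem that reconstructs Reeb graphs with loops from covers without partial overlaps, and of no bound on the number of useful tiers beyond the trivial linear one.

Here we show that i) three tiers determine a generic Reeb graph, ii) in general the number of useful tiers is governed by the ties between critical values, iii) this number is at most $2\sqrt n+2$ for $n$ critical points, which is optimal up to a constant factor, and iv) choosing a cover that distinguishes two graphs is NP-hard.

\section{Results}

\subsection{Method description}

\subsubsection{Tiered covers}

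A finite family of non-empty intervals is \emph{laminar} if any two members are nested or disjoint. A \emph{tiered cover} is a laminar family $\cI$ that contains $\R$. Its \emph{number of tiers} is the largest cardinality of a chain in $\cI$. The covers of TTMap have two tiers.

Let $R$ be a Reeb graph with height function $f$. A \emph{cluster over $I$} is a connected component of $f^{-1}(I)$. The Mapper $\M(R,\cI)$ has a node labelled $I$ for each cluster over each $I\in\cI$, and two nodes are linked when their clusters meet. The family $\cI$ \emph{separates} $R$ and $R'$ if there is no label-preserving isomorphism between $\M(R,\cI)$ and $\M(R',\cI)$.

\subsubsection{The tier number}

The \emph{tier number} $\kappa(R)$ is the least $k\geq1$ with the following property: every Reeb graph that is separated from $R$ by some tiered cover is separated from $R$ by one with at most $k$ tiers.

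Let $m_t(R)$ be the number of critical points of $R$ at height $t$. We call $t\mapsto m_t(R)$ the \emph{tie pattern} of $R$, and put
$$n(R)=\sum_t m_t(R),\qquad \mu(R)=\max_t m_t(R),\qquad H_m(R)=\{t: m_t(R)>m\}.$$
The graph is \emph{generic} if $\mu(R)=1$. The \emph{tie index} $h(R)$ is the largest $h$ such that at least $h$ levels contain at least $h$ critical points each.

\subsection{Theoretical aspects}

The main results are summarized below. The precise statements are Theorems \ref{thm:complete}, \ref{thm:upper}, \ref{thm:lower} and \ref{thm:hard} in the \textit{Methods}.

\begin{itemize}
\item \textit{Completeness.} A generic Reeb graph, loops included, is determined among all Reeb graphs by its three-tier Mappers. Every merge tree is determined by its tiered Mappers.

\item \textit{Saturation.} For every Reeb graph $R$ and every integer $m\geq1$,
$$\kappa(R)\leq 2m+1+|H_m(R)|.$$
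In particular, $\kappa\leq\min\{2\mu+1,\ 3h+1,\ 2\sqrt n+2\}$.

\item \textit{Optimality.} For every $k\geq3$, some pair of merge trees needs exactly $k$ tiers. For $\mu$ a power of two, the bound $2\mu+1$ is attained with $n=6\mu^2$. For every prescribed tie pattern, the largest possible tier number lies between $h/7$ and $3h+1$.

\item \textit{Hardness.} It is NP-complete to decide whether some tiered cover separates two Reeb graphs, even when both are trees. The problem is polynomial when $\mu$ is bounded.
\end{itemize}

\subsection{Two small examples}\label{sec:examples}

\subsubsection{What a third tier adds}

Take three branches born at heights $1$, $2$ and $3$. In one tree, the first two merge at height $6$. In another, the first and third merge at height $6$. In both trees, the remaining branch joins at height $7$. The trees are connected and have equally many clusters over every interval, so no two-tier cover separates them. The cover $\{\R,\,[2,6],\,[2,3)\}$ does. The two clusters over $[2,6]$ contain $2$ and $0$ clusters over $[2,3)$ in the first tree, and $1$ and $1$ in the second.

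\subsubsection{What no tier can add}

Take vertices $b_1,b_2,x_1,x_2,w,a_1,a_2,y$ at heights $1,2,3,3,4,5,6,7$, with edges $b_1x_1$, $b_2x_2$, $x_1w$, $x_2w$ and $wy$. Add $x_1a_1$ and $x_2a_2$ to obtain a tree $E$. Add $x_1a_2$ and $x_2a_1$ instead to obtain $E'$. These are not isomorphic Reeb graphs, because $a_1$ and $b_1$ have a common neighbour only in $E$. Yet no tiered cover separates them (Section \ref{sec:gadgets}). Thus one tie is enough to destroy completeness.

\section{Discussion}

The cost of giving up partial overlaps depends on the ties of the filter function. Without ties, one tier more than TTMap uses is enough to recover the whole Reeb graph, provided that the cover may vary. With ties, up to order $\sqrt n$ tiers may be needed, and some information may be lost altogether. Ties are to be expected for binned or categorical filters, such as the metadata suggested in \cite{TTMap}. Moreover, moving critical points without crossing an endpoint of the cover does not change the Mapper. The lower bounds therefore persist for small generic perturbations of our examples, as long as the endpoints stay away from the nearly tied values.

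The results concern the exact Mapper of a function, as in the theoretical part of \cite{TTMap}, and make no claim about sampling or noise. We have not determined the largest tier number when $\mu$ is not a power of two, nor the best constant in front of $\sqrt n$.

Two ideas come from elsewhere. The definition of $\kappa$ is analogous to the arity, or relational complexity, of a permutation group \cite{CMS}. The conjunction in Section \ref{sec:gadgets} is a classical Boolean gadget for graph isomorphism, used for trees in \cite{JKMT}. What we add to it is the placement of heights, which forces separating intervals either to be nested or to cross.

\section{Methods}

\subsection{Mathematical background}

\paragraph{Reeb graphs.}
A \emph{Reeb graph} is a non-empty finite topological multigraph with a continuous height function $f$ that is injective on each edge. Isomorphisms are height-preserving homeomorphisms. A function of Morse type has the same clusters as its Reeb graph \cite{dSMP}, so we work with graphs throughout.

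The \emph{degree pair} of a point is $(p,q)$, where $p$ and $q$ count the arcs leaving it downwards and upwards. A point is \emph{critical} if $(p,q)\neq(1,1)$, and we take the critical points as the vertices. A \emph{merge tree} is a connected Reeb graph with $q\leq1$ everywhere. We write $U|_I=U\cap f^{-1}(I)$. A \emph{piece over $J$} is a union, possibly empty, of clusters over $J$.

\paragraph{Mappers as forests.}
For a laminar family $\cS$, let $\cS_{\leq J}$ and $\cS_{<J}$ consist of the members contained, respectively strictly contained, in $J$. The Mapper $\M(U,\cS)$ of a piece $U$ is formed from the components of the sets $U|_I$, $I\in\cS$. An isomorphism of Mappers is a family of bijections between clusters, one for each $I\in\cS$, that commute with the maps induced by inclusions of intervals. Hence a Mapper is a multiset of labelled rooted trees, and we write $=$ for isomorphism.

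The \emph{$\cS$-type} of a cluster $C$ over $J$ is $\M(C,\cS_{<J})$. We use the following immediate facts freely.
\begin{itemize}
\item $\M(U,\cS)$ determines the Mapper of $U$ for every subfamily of $\cS$.
\item Mappers add over disjoint unions of pieces, and common summands can be cancelled.
\item $\M(U,\cS)$ is equivalent to the list of the $\M(U,\cS_{\leq J})$, for $J$ maximal in $\cS$. For $J\in\cS$, the Mapper $\M(U,\cS_{\leq J})$ is equivalent to the multiset of $\cS$-types of the clusters of $U$ over $J$.
\end{itemize}

\subsection{Structure of tiered Mappers}

Fix Reeb graphs $R$ and $R'$, and let $c_1<\dots<c_N$ be the heights at which either has a critical point. Partition $\R$ into consecutive intervals $K_1,\dots,K_N$, called \emph{cells}. Partition each $K_i$ into three consecutive intervals $K_i^-,K_i^0,K_i^+$, called \emph{atoms}. We choose these so that the atoms have non-empty interiors and $c_i\in K_i^0$. Let $\cA$ be the family of all atoms. A \emph{block} is a union of consecutive cells. A \emph{standard cover} is a tiered cover made of all atoms, all cells and possibly further blocks.

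Let $U$ be a piece over a block containing $t=c_i$. Its clusters over $K_i$ correspond to its points at height $t$. This gives two more facts.
\begin{itemize}
\item[(C)] The Mapper of $U$ for $K_i$ and its three atoms is equivalent to the multiset of degree pairs of the points of $U$ at height $t$. In particular, it determines $m_t(U)$.
\item[(A)] The numbers $a^-,a^0,a^+$ of clusters of $U$ over the three atoms determine
$$\delta_t(U):=\sum_{x\in U,\ f(x)=t}\big(p(x)-1,\ q(x)-1\big)=(a^--a^0,\ a^+-a^0).$$
Among pieces with $m_t(U)\leq1$, these three numbers therefore determine the multiset in (C).
\end{itemize}

\begin{lem}\label{lem:round}{\bf Rounding.}
Let $H\subseteq\{c_1,\dots,c_N\}$ and let $J$ be a block. Let $\cI$ and $\cB$ be laminar families of subintervals of $J$, where $J\in\cI$ and $\cB$ contains all atoms in $J$. Suppose that $I\mapsto I^*$ is an inclusion-preserving map from the members of $\cI$ that meet $H$ to blocks in $\cB$, with $I^*\cap H=I\cap H$. If $U\subseteq R$ and $U'\subseteq R'$ are pieces over $J$ whose critical points all have heights in $H$, then
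$$\M(U,\cB)=\M(U',\cB)\ \Longrightarrow\ \M(U,\cI)=\M(U',\cI).$$
\end{lem}

\begin{proof}
We first extend the map to all of $\cI$. If $J$ misses $H$, send every member to one fixed atom in $J$. Otherwise, let $I\in\cI$ miss $H$, and let $P$ be the smallest member of $\cI$ that contains $I$ and meets $H$. If $P\cap H$ has a point below $I$, let $c_i$ be the highest such point and put $I^*=K_i^+$. If not, let $c_i=\min(P\cap H)$ and put $I^*=K_i^-$. Then $I$ and $I^*$ lie in the same component of $J\setminus H$, and $I^*\subseteq P^*$. Nested members that miss $H$ have the same image, so the extended map preserves inclusions.

Over a component $G$ of $J\setminus H$, the piece $U$ is a disjoint union of arcs, each mapped homeomorphically onto $G$. These arcs index the clusters over every subinterval of $G$. If $I$ meets $H$, then $U|_I$ deformation retracts along such arcs onto the part of $U$ over the convex hull of $I\cap H$. In both cases we obtain a bijection between the clusters over $I$ and those over $I^*$.

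These bijections commute with the maps induced by $I\subseteq Q$ and $I^*\subseteq Q^*$. This is clear if both or neither of $I,Q$ meet $H$. If $I\subseteq G$ and $Q$ meets $H$, then $Q$ contains an endpoint $c\in H$ of $G$, and so does $Q^*$. Both maps then send an arc to the cluster of its endpoint at height $c$. The same holds for $U'$. Hence an isomorphism for $\cB$ pulls back to one for $\cI$.
\end{proof}

Apply the lemma with $J=\R$ and $H=\{c_1,\dots,c_N\}$, taking $I^*$ to be the union of the cells $K_i$ with $c_i\in I$. These blocks form a laminar family. It follows that
\begin{equation}\label{eq:standard}
\text{if a tiered cover separates $R$ and $R'$, then a standard cover does.}
\end{equation}

\begin{thm}\label{thm:complete}{\bf Completeness.}
Let $R$ and $R'$ be non-isomorphic Reeb graphs.
\begin{enumerate}
\item If $R$ is generic, then a cover with at most three tiers separates them.
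\item If $R$ is a merge tree, then some tiered cover separates them.
\end{enumerate}
\end{thm}

\begin{proof}
The cover made of $\R$, the cells and the atoms has at most three tiers, so we may assume that it does not separate the graphs. They then have equally many components and, by (C), the same degree pairs at every height.

1. Each graph has exactly one vertex at each height $c_i$. For $a<b$, let $r(a,b)$ count the edges with lower end at height at most $c_a$ and upper end at height at least $c_b$. If $b=a+1$, this is the number of clusters over $K_a^+$. If $b>a+1$, it is the number of clusters over $J=K_{a+1}\cup\dots\cup K_{b-1}$ that contain no critical point. By genericity, these are the clusters on which every $\delta_t$ vanishes. By (A), their number is determined by the Mapper for $\{\R,J\}\cup\cA$.

Now use inclusion--exclusion, as for multiplicities in a persistence diagram \cite{CEH}. The number of edges from height $c_a$ to height $c_b$ is
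$$r(a,b)-r(a-1,b)-r(a,b+1)+r(a-1,b+1),$$
where $r(0,\cdot)=r(\cdot,N+1)=0$. If none of these covers separated the graphs, they would be isomorphic.

2. The graph $R'$ is also a merge tree. In either tree, the clusters over $(-\infty,c_i]$ correspond to the points at height $c_i$, and the inclusion maps follow the edges upwards. These data determine the tree. So these half-lines, together with $\R$, separate $R$ and $R'$.
\end{proof}

\subsection{Saturation theorem}

Fix a standard cover $\cL$ and a set $H\subseteq\{c_1,\dots,c_N\}$. The heights $c_i\notin H$ are called \emph{light}. We first build a subfamily of $\cL$ that accounts for the heights in $H$. We then show that few further members are needed to detect a difference.

For $I\in\cL$ meeting $H$, let $I^*$ be the smallest block in $\cL$ that contains $I\cap H$. This map preserves inclusions and satisfies $I^*\cap H=I\cap H$. Let $\cB\subseteq\cL$ consist of the atoms, the cells and all the $I^*$. Distinct blocks $I^*$ have distinct intersections with $H$, and those that are not cells contain at least two points of $H$. Hence
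\begin{equation}\label{eq:chain}
\text{a chain in $\cB$ has at most $2+\max\{|H|-1,0\}$ members.}
\end{equation}
If $J\in\cL$ is a block and $I\subseteq J$, then $I^*\subseteq J$. So for pieces $U,U'$ over $J$ with no critical point at a light height, Lemma \ref{lem:round} gives
\begin{equation}\label{eq:rigid}
\M(U,\cB_{\leq J})=\M(U',\cB_{\leq J})\ \Longrightarrow\ \M(U,\cL_{\leq J})=\M(U',\cL_{\leq J}).
\end{equation}

Now let $J\in\cL$, and let $U\subseteq R$ and $U'\subseteq R'$ be any pieces over $J$ such that
\begin{equation}\label{eq:hyp}
\M(U,\cB_{\leq J})=\M(U',\cB_{\leq J})\qquad\text{and}\qquad \M(U,\cL_{\leq J})\neq\M(U',\cL_{\leq J}).
\end{equation}
Then $J$ is a block other than a cell. By (C), the pieces have the same degree pairs at each height, so $m_t(U)=m_t(U')$ for all $t$.

Consider a pair $(\cS,t)$, where $\cS\subseteq\cL_{\leq J}$ consists of blocks other than cells, $\cS$ has a member $I$ that contains all the others, and $t\in I$ is light. Call a cluster over $I$ \emph{marked} if it contains a critical point at height $t$.
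\begin{itemize}
\item The pair is a \emph{witness} if the marked clusters of $U$ and of $U'$ have different multisets of $(\cS\cup\cB)$-types.
\item A witness is \emph{strong} if the marked clusters already have different multisets of $(\cS\cup\cA)$-types, and all critical points of $U$ at height $t$ have the same degree pair.
\end{itemize}
By (C), the $\cB$-type of a cluster shows whether it is marked. So for a witness, $\cS\cup\cB_{\leq J}$ separates $U$ and $U'$. For a strong witness, a cluster is marked exactly when $\delta_t\neq0$ on it. So by (A), the smaller family $\cS\cup\cA_{\leq J}$ separates them.

\begin{prop}\label{prop:compress}{\bf Compression.}
Under \eqref{eq:hyp}, there is a witness $(\cS,t)$ with
$$|\cS|\leq 2m_t(U)-1.$$
If $H=\emptyset$, it can be chosen so that either the inequality is strict or the witness is strong.
\end{prop}

\begin{proof}
We use induction on $|\cL_{\leq J}|$. The \emph{profile} of a cluster over $J$ is its $\cB$-type. By (C), the profile determines the heights and degree pairs of the critical points of the cluster. Call a cluster \emph{light} if it has a critical point at a light height.

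\medskip\noindent
\emph{Case 1: the light clusters of $U$ and $U'$ over $J$ have different multisets of profiles.}
Call a profile \emph{unbalanced} if it occurs a different number of times in $U$ and in $U'$. Among the light heights at which some unbalanced profile has a critical point, choose $t$ with $m_t(U)$ largest. Then $(\{J\},t)$ is a witness, and $1\leq 2m_t(U)-1$.

Suppose that $H=\emptyset$ and $m_t(U)=1$. There is exactly one marked cluster $C$ in $U$ and one marked cluster $C'$ in $U'$. Their profiles differ, so both profiles are unbalanced. By the choice of $t$, each of $C,C'$ has at most one critical point per level. Since $\cB$ now consists of the atoms and cells only, (A) shows that $C$ and $C'$ have different $\cA$-types. The witness is strong.

\medskip\noindent
\emph{Case 2: the light clusters have the same multiset of profiles.}
By cancellation, the union of the non-light clusters has the same $\cB_{\leq J}$-Mapper in $U$ as in $U'$. By \eqref{eq:rigid}, the non-light clusters have the same multiset of $\cL$-types.

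Pair off clusters of $U$ and $U'$ over $J$ of equal $\cL$-type for as long as possible. By \eqref{eq:hyp}, some clusters remain unpaired. They are all light, and their multisets of profiles in $U$ and $U'$ still agree. Choose one remaining profile, and let
$$C_1,\dots,C_s\subseteq U,\qquad C'_1,\dots,C'_s\subseteq U'$$
be the unpaired clusters with this profile.

For each $b$, the clusters $C_1$ and $C'_b$ have equal $\cB$-types and different $\cL$-types. Hence, for some maximal member $J_b$ of $\cL_{<J}$, the pieces $C_1|_{J_b}$ and $C'_b|_{J_b}$ satisfy \eqref{eq:hyp}. Induction gives a witness $(\cS_b,t_b)$ for these pieces, with
$$|\cS_b|\leq 2m_{t_b}(C_1)-1.$$
Renumber the $C'_b$ so that $m_{t_b}(C_1)$ is largest for $b=1$, and put $t=t_1$ and $r=m_t(C_1)$. Since $C_1,\dots,C_s$ share a profile, $m_t(U)\geq sr$.

\smallskip\noindent
\emph{Case 2a: $m_t(U)=r$.}
All critical points of $U$ and $U'$ at height $t$ lie in $C_1$ and $C'_1$. So $(\cS_1,t)$ has the same marked clusters for $U,U'$ as for $C_1|_{J_1},C'_1|_{J_1}$. It is therefore a witness for $U,U'$ with all the required properties.

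\smallskip\noindent
\emph{Case 2b: $m_t(U)>r$.}
Put $\cS=\{J\}\cup\cS_1\cup\dots\cup\cS_s$. The cluster $C_1$ is marked. Its $(\cS\cup\cB)$-type differs from that of every unpaired cluster of $U'$, either because the profiles differ or because of one of the $\cS_b$. The paired clusters contribute equally to both sides. Thus $(\cS,t)$ is a witness, and
$$|\cS|\leq1+s(2r-1).$$
If $s=1$, the right-hand side is $2r\leq 2m_t(U)-2$. If $s\geq2$, it is at most $2m_t(U)+1-s\leq2m_t(U)-1$.

Finally, suppose that $H=\emptyset$ and $|\cS|=2m_t(U)-1$. This forces $s=2$, $m_t(U)=2r$ and $|\cS_1|=|\cS_2|=2r-1$. Both inductive inequalities are then equalities, so both inductive witnesses are strong. The only marked clusters are $C_1,C_2,C'_1,C'_2$, and the $(\cS\cup\cA)$-type of $C_1$ differs from those of $C'_1$ and $C'_2$. The critical points of $C_1$ at height $t$ have a common degree pair, and $C_2$ has the same profile as $C_1$. Hence $(\cS,t)$ is strong.
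\end{proof}

\begin{thm}\label{thm:upper}{\bf Saturation.}
For every Reeb graph $R$ and every integer $m\geq1$,
$$\kappa(R)\leq2m+1+|H_m(R)|.$$
Consequently, $\kappa(R)\leq\min\{2\mu(R)+1,\ 3h(R)+1,\ 2\sqrt{n(R)}+2\}$.
\end{thm}

\begin{proof}
Suppose that some tiered cover separates $R$ from $R'$. By \eqref{eq:standard}, a standard cover $\cL$ does. Take $H=H_m(R)$. If $\{\R\}\cup\cB$ separates the graphs, we are done by \eqref{eq:chain}. Otherwise, apply Proposition \ref{prop:compress} with $J=\R$. It gives a witness $(\cS,t)$ with $|\cS|\leq2m-1$, because $t$ is light.

The cover $\{\R\}\cup\cS\cup\cB$ separates the graphs. If $H\neq\emptyset$, it has at most
$$1+(2m-1)+(|H|+1)=2m+1+|H|$$
tiers. If $H=\emptyset$ and $|\cS|\leq2m-2$, it has at most $2m+1$ tiers. In the remaining case the witness is strong. Then $\{\R\}\cup\cS\cup\cA$ separates the graphs and has at most $2m+1$ tiers.

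The first two consequences follow by taking $m=\mu(R)$ and $m=h(R)$, since $|H_{h(R)}(R)|\leq h(R)$. For the third, let $k=\kappa(R)\geq2$. Then
$$n(R)=\sum_{m\geq0}|H_m(R)|\ \geq\ 1+\sum_{m\geq1}\max\{k-1-2m,\,0\}\ =\ 1+\left\lfloor\frac{(k-2)^2}{4}\right\rfloor\ \geq\ \frac{(k-2)^2}{4}.$$
\end{proof}

The covers in this proof contain all atoms. Their tiers can therefore be viewed as successively finer partitions of $\R$ into intervals with non-empty interiors, matching the convention of \cite{TTMap}. The lower bounds below hold for all tiered covers.

\subsection{Constructions}\label{sec:gadgets}

For the constructions we allow a tree to have one unbounded edge, its \emph{stem}, which rises to $+\infty$. Cutting the stem at a height above all vertices gives an ordinary Reeb graph. The \emph{leaf} $\ell_p$ is the half-line $[p,\infty)$. If $t$ is above all vertices of the stemmed trees $T_1,\dots,T_r$, their \emph{join} $[T_1,\dots,T_r]_t$ is obtained from disjoint copies by identifying the stems over $[t,\infty)$.

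Given a tiered cover $\cI$, write $T\approx T'$ if there is a height-preserving bijection $T\to T'$, not necessarily continuous, that maps clusters over $I$ onto clusters over $I$ for every $I\in\cI$. In that case $\cI$ does not separate $T$ and $T'$.

Such a bijection matches the stems above all vertices, since the fibres there are single points. Hence $\approx$ is preserved when both stems are cut at the same height. It is also preserved by joins: if $T_i\approx T'_i$ for all $i$, then $[T_1,\dots,T_r]_t\approx[T'_1,\dots,T'_r]_t$. Indeed, the clusters of a join arise from those of its parts by uniting the ones that contain a point of height at least $t$.

\begin{lem}\label{lem:cut}{\bf Cutting.}
Let $\alpha<\gamma$. Suppose that $T$ and $T'$ are isomorphic over $(-\infty,\gamma)$ and isomorphic over $(\alpha,\infty)$. Suppose also that $T|_I$ and $T'|_I$ are connected for every $I\in\cI$ containing both $\alpha$ and $\gamma$. Then $T\approx T'$.
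\end{lem}

\begin{proof}
Let $W$ be the union of $(-\infty,\alpha]$ with the largest member of $\cI$ that contains $\alpha$ but not $\gamma$, if there is one. By laminarity, every member that does not contain both $\alpha$ and $\gamma$ lies in $W$ or in $\R\setminus W$. Use the first isomorphism over $W$ and the second over $\R\setminus W$. The resulting bijection respects the clusters over those members. Over each remaining member there is only one cluster.
\end{proof}

For the trees $E,E'$ of Section \ref{sec:examples}, the hypotheses hold with $\alpha=3$ and $\gamma=4$, for every $\cI$. So no tiered cover separates them.

We use three kinds of pairs of stemmed trees. A \emph{leaf pair} is $(\ell_p,\ell_q)$ with $p<q$. It is separated by the interval $[p,q)$. For $p_1<p_2<p_3<u<v$, the \emph{basic pair} is
$$T=\big[[\ell_{p_1},\ell_{p_2}]_u,\ \ell_{p_3}\big]_v,\qquad T'=\big[[\ell_{p_1},\ell_{p_3}]_u,\ \ell_{p_2}\big]_v.$$
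As in Section \ref{sec:examples}, it is separated by $\{[p_2,p_3),Q\}$ for any interval $Q$ with $[p_2,u]\subseteq Q\subseteq(-\infty,v)$. Finally, let $u<v$ lie above all vertices of two pairs $(T_1,T'_1)$ and $(T_2,T'_2)$. Their \emph{conjunction}, adapted from \cite{JKMT}, is
$$T=\big[[T_1,T_2]_u,\ [T'_1,T'_2]_u\big]_v,\qquad T'=\big[[T_1,T'_2]_u,\ [T'_1,T_2]_u\big]_v.$$

\begin{lem}\label{lem:and}{\bf Conjunction.}
\begin{enumerate}
\item If $T_1\approx T'_1$ or $T_2\approx T'_2$, then $T\approx T'$.
\item If a laminar family $\cD$ of subintervals of $(-\infty,u)$ separates both input pairs, then $\cD\cup\{(-\infty,u]\}$ separates $T$ and $T'$.
\end{enumerate}
\end{lem}

\begin{proof}
Exchanging $T_i$ and $T'_i$ inside $T$ produces $T'$, for either value of $i$. Since joins preserve $\approx$, this proves the first claim.

For the second, put $X_i=\M(T_i,\cD)$ and $X'_i=\M(T'_i,\cD)$. Over $(-\infty,u]$, the tree $T$ has a cluster of $\cD$-type $X_1+X_2$. The two clusters of $T'$ have types $X_1+X'_2$ and $X'_1+X_2$. By cancellation, neither equals $X_1+X_2$.
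\end{proof}

\subsection{Optimality and hardness theorems}

\begin{thm}\label{thm:lower}{\bf Optimality.}
\begin{enumerate}
\item For every $k\geq3$, there are two merge trees that are separated by a cover with $k$ tiers and by no cover with fewer.
\item For every power of two $\mu\geq1$, there is a merge tree $R$ with $\mu(R)=\mu$, $n(R)=6\mu^2$ and $\kappa(R)=2\mu+1$. Hence, for $n\geq6$, the largest tier number of a Reeb graph with at most $n$ critical points lies between $\sqrt{n/6}$ and $2\sqrt n+2$.
\item For every tie pattern, with tie index $h$, the largest tier number of a Reeb graph with that pattern lies between $h/7$ and $3h+1$.
\end{enumerate}
\end{thm}

\begin{proof}
Build a pair from leaf pairs and basic pairs by iterated conjunctions, following any binary formula. Call the basic pairs and the conjunctions of the formula its \emph{gates}, and suppose there are $z\geq1$ of them. Number them $1,\dots,z$, with each gate after its inputs. Give gate $g$ the heights $u_g=2g-1$ and $v_g=2g$. Give all leaves negative heights, using disjoint ranges for different leaf pairs and basic pairs. Cutting the final stems at height $2z+1$ gives merge trees $R,R'$. We claim that exactly $z+2$ tiers are needed to separate them.

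Let $\cD_0$ consist of the intervals $[p,q)$ of the leaf pairs and $[p_2,p_3)$ of the basic pairs. These are pairwise disjoint. Put $\cD_g=\cD_{g-1}\cup\{(-\infty,u_g]\}$. By induction and Lemma \ref{lem:and}, the family $\cD_g$ separates the pair at gate $g$. Thus $\cD_z\cup\{\R\}$ separates $R$ and $R'$, and it has $z+2$ tiers.

Conversely, let a tiered cover $\cI$ separate $R$ and $R'$. Both trees are connected, so $\cI\neq\{\R\}$. If a minimal member $I$ contains $[0,1]$, replace it by $I\cap(0,\infty)$. Sliding points upwards to height $1$ shows that the clusters over these two intervals correspond bijectively. So the replacement affects neither separation nor the number of tiers. We may therefore assume that no minimal member contains $[0,1]$.

The two trees at gate $g$ are isomorphic over $(-\infty,u_g)$. They are also isomorphic over $(0,\infty)$, by induction on the formula, since all leaves look alike there. Both are connected over every interval containing $v_g$. Suppose that no member of $\cI$ contains $0$ and $u_g$ but not $v_g$. Then Lemma \ref{lem:cut} gives $\approx$ at gate $g$, and Lemma \ref{lem:and} carries it through the formula to $R\approx R'$. This is a contradiction.

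So for each $g$ there is $I_g\in\cI$ that contains $[0,u_g]$ but not $v_g$. These $z$ intervals are distinct, and they form a chain because they all contain $0$. None is minimal and none equals $\R$. Hence $\cI$ has at least $z+2$ tiers, which proves the claim.

1. Start from one basic pair and take $k-3$ successive conjunctions with leaf pairs.

2. Use the complete binary formula on $\mu$ basic pairs, so that $z=2\mu-1$. Each tree of a basic pair has five vertices, at distinct heights. A round of conjunctions changes the number of vertices from $x$ to $4x+3$. It doubles the largest number of vertices on a level, because the two inputs use disjoint sets of heights. Counting the top of the cut stem, $R$ has $6\mu^2$ critical points on $7\mu-1$ levels, and $\mu(R)=\mu$. The claim gives $\kappa(R)\geq2\mu+1$, and Theorem \ref{thm:upper} gives equality. For general $n$, the largest power of two with $6\mu^2\leq n$ satisfies $2\mu>\sqrt{n/6}$.

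3. The upper bound is in Theorem \ref{thm:upper}, and the lower bound is trivial for $h\leq7$. Otherwise, let $\mu$ be the largest power of two with $7\mu\leq h$, and take the pair from part 2. By an increasing homeomorphism of $\R$, move its critical levels to levels where the pattern prescribes at least $h$ points. Complete the pattern of $R$ with isolated vertices, and add the same isolated vertices to $R'$. By cancellation, this does not change which covers separate the pair. So the tier number is at least $2\mu+1>h/7$.
\end{proof}

\begin{thm}\label{thm:hard}{\bf Hardness of choosing the cover.}
Given Reeb graphs $R,R'$ with integer vertex heights, it is NP-complete to decide whether some tiered cover separates them, even if both are trees. For each fixed bound on $\mu(R)$, the problem is solvable in polynomial time.
\end{thm}

\begin{proof}
A standard cover has $O(N)$ members, and labelled rooted forests can be tested for isomorphism in polynomial time \cite{AHU}. So \eqref{eq:standard} places the problem in NP. By Proposition \ref{prop:compress} with $H=\emptyset$, it suffices to try the covers made of $\R$, the atoms, the cells and at most $2\mu(R)-1$ further blocks. There are $N^{O(\mu(R))}$ of these, which proves the last assertion.

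For hardness we reduce from 3-SAT \cite{GJ}, with three distinct variables in each clause. By repeating clauses, assume that their number $r$ is a power of two. Assign to the $i$-th variable the window of heights $(11i,11i+11)$. Within a window, we measure heights from its lower end.

\emph{Literals.} The pair of the positive literal is the basic pair with $(p_1,p_2,p_3,u,v)=(1,2,3,6,7)$. To obtain the pair of the negative literal, remove the stems from these two trees, reflect heights by $t\mapsto11-t$, and attach a new stem to each tree at its lowest vertex, of height $4$. The two pairs are separated by
\begin{equation}\label{eq:literal}
\{[2,6],\ [2,3)\}\qquad\text{and}\qquad\{[5,9],\ (8,9]\},
\end{equation}
respectively. In the second case, the new stem adds the same summand to both Mappers.

Apply Lemma \ref{lem:cut} with $(\alpha,\gamma)=(3,6)$ and $(5,8)$. For any tiered cover $\cI$, it shows the following.
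\begin{itemize}
\item The positive pair satisfies $\approx$ unless a member of $\cI$ contains $[3,6]$ but not $7$.
\item The negative pair satisfies $\approx$ unless a member of $\cI$ contains $[5,8]$ but not $4$.
\end{itemize}
Two such members would meet without being nested. So for each variable, at least one of its two literal pairs satisfies $\approx$.

\emph{Clauses.} To a clause with literal pairs $(T_j,T'_j)$, $j=1,2,3$, assign the pair
$$\big([T_1,T_2,T_3]_t,\ [T'_1,T'_2,T'_3]_t\big),$$
where $t$ is above all windows. Combine the $r$ clause pairs by a complete binary formula of conjunctions, at successively greater integer heights, and cut the stems. The resulting trees $R,R'$ have $O(4^{\log_2r})=O(r^2)$ vertices and are computable in polynomial time.

\emph{Correctness.} Given a satisfying assignment, let $\cD$ be the union of the families \eqref{eq:literal} of the true literals. It is laminar, because the windows are disjoint. Each clause has a true literal. Over the window of that literal, each of the other two literal pairs consists of two empty sets or of two single arcs. By cancellation, $\cD$ separates the clause pair. Repeated use of Lemma \ref{lem:and} extends $\cD$ to a tiered cover that separates $R$ and $R'$.

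Conversely, suppose that $\cI$ separates $R$ and $R'$. By Lemma \ref{lem:and}, no clause pair satisfies $\approx$. Since joins preserve $\approx$, every clause has a literal whose pair does not satisfy $\approx$. No two of these literals are opposite, so making all of them true satisfies the formula.
\end{proof}

\end{document}
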